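# A Trichotomy for Bribery under Finite-State Scoring Rules in Voting with CP-Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dorn and Krüger showed that bribery in CP-nets with individually priced flips is solvable in polynomial time for plurality, veto and $2^j$-approval, and they asked about other rules. We study general positional scoring rules, for unweighted voters who share an order of the $m$ issues, through an invariant of the scoring vector that we call its depth. A rule is finite-state if the positions at which the score drops, written in binary, form a regular language. For these rules we prove a trichotomy: bribery is in P, or equivalent to minimum-cost exact matching in bipartite graphs, or NP-hard with at most two parents per issue. For arbitrary polynomial-time computable rules, bounded depth gives a randomized polynomial-time algorithm for unary prices. Depth at least $m^\varepsilon$ excludes polynomial time under the Exponential Time Hypothesis, even with a bounded number of parents.

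## 1 Introduction

The starting point of this work is the study of bribery in CP-nets by Mattei, Pini, Rossi and Venable [18] and by Dorn and Krüger [5]. A group decides on $m$ binary issues, so there are $2^m$ candidates. Each voter describes her preferences by a CP-net [4], which names her preferred value for each issue given the values of some earlier ones. As in the classical problem [9], a briber with a limited budget wants a given candidate to win. Here he pays for reversing single statements of the CP-nets, and one reversal can move exponentially many candidates.

The known results are mostly positive. Even when every flip has its own price, Dorn and Krüger solve bribery in polynomial time for plurality, for veto and, with a common order of the issues, for $k$-approval when $k$ is a power of two. Their method extends that of Mattei et al.: keep a few cheap candidates per voter and solve a flow problem in the style of Faliszewski [8]. They ask about other values of $k$, and more broadly for an overview across voting rules like the one known for linear orders.

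For linear orders, such an overview is given by dichotomy theorems for pure scoring rules. Examples are those of Betzler and Dorn [3] and Baumeister and Rothe [1] for possible winners, and of Hemaspaandra and Schnoor [13] for bribery. Their reductions place candidates freely in a vote, which a CP-net does not allow. Closer to our setting, Lang, Mengin and Xia [15] study winner determination for Borda and $k$-approval under conditionally lexicographic preferences and prove hardness in several cases. Dorn, Krüger and Scharpfenecker [6] classify destructive bribery for the rules of [18]. We know of no earlier classification of scoring rules for bribery in CP-nets.

We give one for unweighted voters, a common order of the issues and individually priced flips. Write ranks in binary and discard trailing bits that never affect the score. The *depth* of a scoring vector is the number of leading bits needed to determine the score of every rank but one. The rules solved in [5] have depth zero.

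For *finite-state* rules the classification is complete (Theorem 2). This class contains $k$-approval and $k$-veto for fixed $k$, $(2,1,\dots,1,0)$, Borda and all other strictly decreasing rules.

- Unbounded depth makes bribery NP-hard.
- Bounded depth makes it either polynomial or equivalent to minimum-cost exact matching, according to an explicit criterion.

Only the positions of the score drops matter, and their sizes do not. For example, give one point to each candidate in the top quarter of a vote and an extra point to the favorite. Then bribery is in P. With the top three quarters instead, it is equivalent to minimum-cost exact matching. An equivalence between exact matching and a control problem for linear orders was found earlier by Fitzsimmons and Hemaspaandra [10].

The algorithms do not need the finite-state assumption. Nor does a weaker lower bound: under the Exponential Time Hypothesis, no rule of depth at least $m^\varepsilon$ admits a polynomial-time algorithm (Theorem 3).

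Section 2 fixes the model. Section 3 contains the theorems and their proofs. Section 4 lists consequences for particular rules and the questions that remain.

## 2 Preliminaries

### 2.1 CP-nets

The issues $X_1,\dots,X_m$ have domain $\{0,1\}$, and the candidates are the words in $\{0,1\}^m$. A CP-net $N$ gives each issue a set of parents and a table. For each assignment to the parents, the table has one *cp-statement* naming the preferred value. All profiles are $\mathcal O$-legal for the order $X_1>\dots>X_m$, that is, parents precede their children. If a table that we construct ignores one of its parents, that parent can be deleted. This never concerns a table in which the briber can afford a flip.

Let $f_j(c)$ be the value preferred for $X_j$ by the statement that applies to the candidate $c$. As in [5, 18], the *rank* of $c$ is the word with bits
$$\mathrm{rk}_N(c)_j=c_j\oplus f_j(c).$$
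It is read as a binary number, and $0^m$ is best. The map $\mathrm{rk}_N$ is a bijection that preserves lengths of common prefixes.

A word $u$ of length $\ell\le m$ is a *node of level $\ell$*. The words that begin with $u$ lie *below* it. We write $r_{\le j}$ for the prefix of $r$ of length $j$, and $e_i$ for the $i$-th unit vector. When words of different lengths are added by $\oplus$, the longer one is truncated.

### 2.2 Voting

A *scoring vector* is a non-increasing function $\alpha:\{0,1\}^m\to\mathbb Q$. A voter with CP-net $N$ gives $s_N(c)=\alpha(\mathrm{rk}_N(c))$ points to $c$. All candidates with the highest total win. A *scoring rule* is a sequence $\mathcal R=(\alpha_m)$ of such vectors, one for each number of issues, with $\alpha_m(r)$ computable in time polynomial in $m$.

We use the following notions for a vector $\alpha$.

- A *drop* is an $m$-bit word $k>0$ with $\alpha(k-1)>\alpha(k)$.
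- A node is *live* if $\alpha$ is not constant below it, and *dead* otherwise. The set of live nodes of level $\ell$ is $\Lambda_\ell$. The vector is *branching* if $|\Lambda_\ell|\ge2$ for some $\ell$.
- The *height* is the least $h$ such that $\alpha$ depends only on the first $h$ bits. The *reduced vector* is $\alpha$ viewed as a function on $\{0,1\}^h$.
- The *depth* is the least $d$ such that the reduced vector agrees with a function of the first $d$ bits at all ranks but at most one.

A rule is *finite-state* if the drops of all its vectors together form a regular language. This puts no condition on the sizes of the drops.

**Example.** The vector $(2,1,1,1,1,1,0,0)$ has drops $001$ and $110$, height 3 and depth 2. Its live nodes are the empty word, $0$, $1$ and $00$, so it is branching.

**Lemma 1.**
1. *A node $u$ is live if and only if some drop begins with $u$ and has a later 1.*
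2. *The height exceeds $j$ if and only if some drop has a 1 after position $j$.*
3. *The depth exceeds $j$ if and only if two drops have a 1 after position $j$, or the part of some drop after position $j$ lies outside $0^*10^*\cup1^*0^*$.*

*Proof.* A drop has a 1 after position $j$ exactly if it separates two ranks below the same node of level $j$. This gives (1) and (2).

For (3), reducing the vector only deletes trailing zeros of the drops, so assume it is reduced. If the height is at most $j$, both conditions fail. Otherwise the depth is at most $j$ exactly if a single node of level $j$ is live and the vector is constant below it except at one rank. By monotonicity, that rank is the first or the last below the node. Equivalently, exactly one drop has a 1 after position $j$, and it continues there with $0\cdots01$ or $1\cdots1$. ∎

For a function $f$ on $\{0,1\}^m$ and a node $u$ of level less than $m$, define the Haar coefficient and the difference
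$$\hat f(u)=\sum_{c\text{ below }u0}f(c)-\sum_{c\text{ below }u1}f(c),\qquad \partial_if(c)=f(c\oplus e_i)-f(c).$$
By monotonicity, $\hat\alpha(u)>0$ for live $u$ and $\hat\alpha(u)=0$ for dead $u$. In particular, $\partial_{\ell+1}\alpha$ is not identically zero below a live node of level $\ell$.

### 2.3 Bribery

> **$\mathcal R$-Bribery**
>
> **Given:** An $\mathcal O$-legal profile of $n$ CP-nets, a non-negative integer price for each cp-statement, a budget $\beta$ and a candidate $p$.
>
> **Question:** Can $p$ be made a winner under $\mathcal R$ by flipping statements of total price at most $\beta$?

In the notation of [5], this is $(\mathcal R,IV{+}DV,C_{\rm any})$-Bribery. The actions $IV$ and $DV$, the schemes $C_{\rm flip}$ and $C_{\rm level}$, and cost vectors can all be expressed by prices. Numbers are written in binary unless stated otherwise.

> **Min-Cost Exact Matching**
>
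> **Given:** A bipartite graph with red and blue edges, non-negative integer edge costs, and integers $k,B\ge0$.
>
> **Question:** Is there a perfect matching with exactly $k$ red edges and cost at most $B$?

To our knowledge, this problem is known neither to be in P nor to be NP-hard. Without costs it is bipartite Exact Matching [20], which is in RP [19].

An exact constraint on polynomially bounded edge weights can be expressed by colors in the standard way. Replace an edge of weight $w$ by a path of $2w+1$ edges, in which the edges $3,5,\dots,2w+1$ are red and the first carries the cost. This also reduces the problem with unary costs to Exact Matching. If the costs sum to $W$, give each edge its cost as weight, add $W+1$ for red edges, and try all admissible total costs.

We reduce from the NP-complete problems Vertex Cover and 3-Dimensional Matching [11], and from $(3,B2)$-SAT [2]. The last is 3SAT with three literals per clause in which every variable occurs exactly twice positively and twice negatively. The Exponential Time Hypothesis (ETH) [14] implies that 3SAT with $t$ variables cannot be solved in time $2^{o(t)}$.

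## 3 Computational Complexity of Bribery under Scoring Rules

**Theorem 2.** *Let $\mathcal R$ be a finite-state scoring rule.*
1. *If its vectors have bounded depth and its branching vectors have bounded height, then $\mathcal R$-Bribery is in P.*
2. *If its vectors have bounded depth and its branching vectors have unbounded height, then $\mathcal R$-Bribery is equivalent to Min-Cost Exact Matching under polynomial-time Turing reductions. With unary prices it is equivalent to bipartite Exact Matching.*
3. *If its vectors have unbounded depth, then $\mathcal R$-Bribery is NP-hard, even with at most two parents per issue and prices in $\{0,1,\beta+1\}$.*

**Theorem 3.** *Let $\mathcal R$ be any scoring rule, let $d_m$ be the depth of $\alpha_m$, and let $\varepsilon>0$.*
1. *If $d_m$ is bounded, then $\mathcal R$-Bribery Turing-reduces in polynomial time to Min-Cost Exact Matching, and it is in RP for unary prices. If also the branching vectors have bounded height, it is in P.*
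2. *If $d_m\ge\varepsilon m$ for all large $m$ and $\alpha_m$ takes $2^{o(m)}$ distinct values, then $\mathcal R$-Bribery is NP-hard with at most two parents per issue.*
3. *If $d_m\ge m^\varepsilon$ for all large $m$ and ETH holds, then $\mathcal R$-Bribery is not in P, even with unary prices and $O(1/\varepsilon)$ parents per issue.*

We first give the algorithms, then five reductions, and combine them in Section 3.7.

### 3.1 Algorithms for bounded depth

*Proof of Theorem 3(1).* Let $D$ bound the depth and, for the last claim, also the height of the branching vectors. The vector $\alpha=\alpha_m$ has at most $2^D+m$ live nodes, and two evaluations test whether a node is live. So we can compute the height and delete the issues beyond it, which affect no score. Assume from now on that $\alpha$ is reduced.

If $m\le D$, there are only constantly many rankings. We try all possibilities for the number of voters with each ranking and solve an assignment problem for each. So let $m>D$, and call the nodes of level $D$ *cells*. Then
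$$\alpha(r)=\bar\alpha(r)+\delta\,[r=r^*],\tag{1}$$
where $\bar\alpha$ depends only on the first $D$ bits, $\delta\ne0$, and $r^*$ is the first or last rank of the only live cell.

The *type* of a CP-net is the permutation of the cells that its rank map induces. Its *mark* is the candidate of rank $r^*$. There are constantly many types, and type and mark determine the score function.

Suppose the type $\tau$ sends the cell of $b$ to that of $r^*$. The cheapest way to give a voter $v$ type $\tau$ and mark $b$ then costs $\mathrm{cost}_v(\tau)+\mathrm{cost}_v(b)$. The first term, possibly infinite, is found by exhaustive search over the statements of the first $D$ issues. The second is the total price of those statements for issues $X_j$, $j>D$, that apply to $b$ and give it a rank bit other than $r^*_j$.

*Few marks suffice.* For each voter and cell, list the $n+1$ candidates $b$ of that cell with the smallest $\mathrm{cost}_v(b)$, or all of them if there are fewer. Lawler's scheme [16] does this in polynomial time. Indeed, the cost accumulates along the prefixes of $b$, and every prefix can be extended at no further cost. Starting from the cell, we repeatedly remove a cheapest stored prefix, extend it for free to a candidate, and store the siblings passed on the way.

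Let $\mathcal B$ consist of $p$ and all listed candidates. Suppose that in a successful bribery some voter has a mark $b\notin\mathcal B$. Her list for that cell has $n+1$ entries, so one of them, $b'$, is neither $p$ nor marked. Move her mark to $b'$. The cost does not increase, and only the scores of $b$ and $b'$ change. If $\delta>0$, then $b$ loses points and $b'$ rises to at most the old score of $b$. If $\delta<0$, then $b'$ loses points and $b$ rises to at most the old score of $b'$. In both cases $p$ still wins.

So we may require all marks to lie in $\mathcal B$. Every candidate outside $\mathcal B$ then ties with an unmarked member of $\mathcal B$ in its cell, and can be ignored.

*The matching instance.* Try all values for the number $n_\tau$ of voters of each type and for the number of marks on $p$. These fix the score of $p$ and the contribution of $\bar\alpha$ to every score. The requirement on each $c\in\mathcal B$ is then that its number of marks lie in a known interval $[l_c,u_c]\subseteq[0,n]$. Discard the choice if an interval is empty or $\sum_cu_c<n$.

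One side of the graph has $u_c$ copies of each $c\in\mathcal B$. The other has the voters and $\sum_cu_c-n$ dummies. The dummies are joined, at cost and weight zero, to the first $u_c-l_c$ copies of each $c$. Number the types $0,1,\dots$. For every attainable pair $(\tau,c)$, join $v$ to each copy of $c$ by an edge of cost $\mathrm{cost}_v(\tau)+\mathrm{cost}_v(c)$ and weight $(n+1)^\tau$.

The briberies we seek correspond to perfect matchings of cost at most $\beta$ and weight exactly $\sum_\tau n_\tau(n+1)^\tau$. The weights are polynomially bounded, so Section 2.3 turns this into Min-Cost Exact Matching. We accept if any of the polynomially many instances is positive. For unary prices this gives membership in RP.

*Non-branching vectors.* Here the only live nodes are prefixes of $r^*$. So the contribution of $\bar\alpha$ from one voter to a cell depends only on the length of the common prefix of that cell and the cell of her mark. It is therefore enough to try the numbers of marks on $p$ and in each cell. What remains is a minimum-cost flow problem with lower and upper bounds, on the layers source, voters, $\mathcal B$, cells, sink. ∎

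### 3.2 Padding a profile

A *fixed* voter has price $\beta+1$ on all statements. A *switch* has price $\beta+1$ on all statements but one, which is *for sale*. Its *effect* is its score function after that flip minus its score function before.

In Lemma 9, some issues will be *gates*, on which all voters have the same table and nothing is for sale. The other issues are *free*, and $J$ is the set of free issues. A candidate is *admissible* if it has the preferred value on every gate. If $c$ is inadmissible, every voter ranks it below the admissible candidate with the same free bits, as one sees at the first violated gate. So only admissible candidates matter. In all other reductions every issue is free and every candidate admissible.

The next lemma takes the place of padding by cyclically shifted votes in [3].

**Lemma 4.** *For every CP-net $N$ there are $2^{|J|}-1$ CP-nets with the same parents and gate tables whose scores on admissible candidates sum to a constant minus $s_N$.*

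*Proof.* For $I\subseteq J$, reversing all statements of the issues in $I$ adds the indicator vector of $I$ to every rank. As $I$ varies, the rank of an admissible candidate runs once through all words that vanish on the gates. Take the nets with $I\neq\emptyset$. ∎

We call these nets, with all prices $\beta+1$, a *negative copy* of $N$.

**Lemma 5.** *Let switches with effects $\Delta_1,\dots,\Delta_n$ be given, and let $T$ be the total effect of a second list of switches. Put $F_S=\sum_{i\in S}\Delta_i-T$. Suppose $p$ is admissible and $F_S(p)\le0$ for every affordable set $S$. In time polynomial in $2^{|J|}$ and the size of the lists, we can build a bribery instance that is positive if and only if, for some affordable $S$, $F_S$ vanishes on all admissible candidates.*

*Proof.* Add to the $n$ switches a negative copy of each in its initial state. For each switch of the second list, add a fixed copy of its initial state and a negative copy of its flipped state. After the flips in $S$, the score is $F_S$ plus a constant. Every score function has the same sum over the admissible candidates, so $F_S$ sums to zero. If $p$ wins, then $F_S\le F_S(p)\le0$, and hence $F_S=0$. If $F_S=0$, then $p$ wins. ∎

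### 3.3 Results for branching vectors of bounded depth

**Lemma 6.** *Let $\alpha$ be branching, of depth at most $D$ and height $h$. Instances of Min-Cost Exact Matching with $t$ vertices on each side, $1\le t<2^{h-D}$, reduce to bribery under $\alpha$ with one parent per issue. The time is polynomial in $2^m$ and the input size, and unary costs give unary prices.*

*Proof.* We may assume that $k\le t$. We may also assume that $\alpha$ is reduced, since irrelevant issues can be appended afterwards. Write $\alpha$ as in (1). The function $\bar\alpha$ is non-increasing, because in each cell it takes one of the values of $\alpha$.

Since $\alpha$ branches, some live node $u$ is not a prefix of $r^*$. Its level $\ell$ is less than $D$. Choose $j\le\ell$ with $u_j\ne r^*_j$, and put $i=\ell+1$. On each side of the graph, give the vertices distinct addresses in $\{0,1\}^{m-D}$.

For an edge $xy$, create a switch as follows.

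- The first $D$ issues other than $X_i$ unconditionally prefer 0.
- The last $m-D$ issues prefer the address of $x$ if $c_i=r^*_i$, and the address of $y$ otherwise.
- If the edge is red, $X_i$ unconditionally prefers 0, and this statement is for sale.
- If the edge is blue, $X_i$ prefers 0 exactly if $c_j=r^*_j$, and the statement for that case is for sale.

The price is $B+1$ plus the cost of the edge, and $\beta=t(B+1)+B$. So at most $t$ flips are affordable.

The flip moves the mark from a candidate $b_x$ to a candidate $b_y$. These $2t$ candidates are distinct, and each depends only on its vertex. Let $T$ be the total effect of the switches for an arbitrary perfect matching of the complete bipartite graph, with $k$ of its edges colored red. Then
$$F_S(c)=\delta\sum_y(\deg_Sy-1)[c=b_y]-\delta\sum_x(\deg_Sx-1)[c=b_x]+\partial_i\bar\alpha(c)\cdot\begin{cases}|S|-t&\text{if }c_j=r^*_j,\\ \mathrm{red}(S)-k&\text{otherwise.}\end{cases}$$

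Every cell has a candidate that belongs to no vertex. Choose such a candidate as $p$, with $p_j=r_j^*$ and $p_i=1$. Then $\partial_i\bar\alpha(p)\ge0$, so Lemma 5 applies.

The last term of $F_S$ is constant on cells. Hence $F_S=0$ forces all degrees to be one. It then forces $\mathrm{red}(S)=k$, because $\partial_i\bar\alpha$ is not identically zero below $u$. Conversely, these conditions give $F_S=0$. Finally, a perfect matching is affordable exactly if its cost is at most $B$. ∎

### 3.4 Results for a single live path

The difficulty in this case is that the drops may differ exponentially in size. We use a walk down the tree of candidates that works for all sizes at once.

**Lemma 7.** *Let $\alpha$ have depth $d$, let $1\le K<d$, and suppose $|\Lambda_\ell|\le1$ for all $\ell\ge K$. Instances of Vertex Cover with at most $2^{d-1-K}$ edges and no isolated vertices reduce in time $2^{O(m)}$ to bribery under $\alpha$ with one parent per issue.*

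*Proof.* Assume again that $\alpha$ is reduced. Since $|\Lambda_{m-1}|\le1$, we have $d<m$. Let $r^*$ be the exceptional rank in the definition of depth. The live nodes of level at least $K$ are prefixes of $r^*$.

Let $a_2=\alpha(r^*)$. Let $a_1$ be the value on the other ranks that share their first $d$ bits with $r^*$, and $a_0$ the value on those whose common prefix with $r^*$ has length $d-1$. We have $a_1\ne a_2$. Minimality of $d$ gives $a_0\ne a_1$, and also $a_0\neq a_2$ if $d=m-1$. By monotonicity, $a_0$ is the smallest or the largest of the three values. Put $\sigma=1$ in the first case and $\sigma=-1$ in the second.

*Marks.* Call the nodes of level $d-1$ *blocks* and those of level $d$ *halves*. For a candidate $b$, the net without dependencies that prefers $b\oplus r^*$ has the score function $s_b(c)=\alpha(c\oplus b\oplus r^*)$. We call this a *mark on $b$*. It gives $a_2$ to $b$, $a_1$ to the rest of its half, and $a_0$ to the other half of its block. On any other block it gives a constant that depends only on the $\oplus$-sum of the two blocks.

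For distinct $b,b'$ below $0^K$, there is a switch from $s_b$ to $s_{b'}$. Let $i>K$ be their first differing position. The first $i$ issues unconditionally prefer the bits of $b\oplus r^*$, and the statement for $X_i$ is for sale. Later issues follow $b\oplus r^*$ if $c_i=b_i$, and $b'\oplus r^*$ otherwise. Before the flip, candidates with $c_i=b_i$ have rank $c\oplus b\oplus r^*$. For the others, the first $i$ rank bits agree with this word and form a dead node. So the score function is $s_b$, and by symmetry it is $s_{b'}$ after the flip.

*Slots.* The *weight* of a mark on $b$ at a candidate $c$ of its block is $|s_b(c)-a_0|$. It is zero unless $b$ and $c$ share a half. Let $R$ be the largest and $\rho$ the smallest positive weight. In each half we choose *critical* candidates and three *slots* $A,B,C$, each located at a candidate of that half. We also fix a threshold $\theta$.

- If $a_0\ne a_2$, then $\rho<R$. Take one critical candidate $q$ and one further candidate. Marks on these two have the weights $R$ and $\rho$ at $q$, in some order. Locate $A$ at the candidate giving weight $R$, and both $B$ and $C$ at the other. Put $\theta=\max(R,2\rho)$ if $\sigma=1$, and $\theta=\min(R,2\rho)$ if $\sigma=-1$.
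- If $a_0=a_2$, then $\rho=R$ and a half has at least four candidates. Take two critical candidates $q_1,q_2$. Locate $B$ at $q_1$, $C$ at $q_2$ and $A$ at a third candidate. Their weights at $(q_1,q_2)$ are $(0,R)$, $(R,0)$ and $(R,R)$. Put $\theta=R$.

Each slot will hold at most one mark. Let $W(c)$ be the total weight at $c$ of the occupied slots of its block. Call a half *good* if $\sigma(W(c)-\theta)\le0$ at its critical candidates. In both constructions:

- for $\sigma=1$, a half is good exactly if its set of occupied slots is contained in $\{A\}$ or in $\{B,C\}$;
- for $\sigma=-1$, a half is good exactly if that set contains $\{A\}$ or $\{B,C\}$.

*The instance.* Call $B$ the *in-slot* and $A$ the *out-slot* if $\sigma=1$, and exchange these names if $\sigma=-1$. Give every edge of the graph its own block below $0^K$, and assign the two halves to its endpoints. The budget is the permitted size of the cover. The voters are as follows.

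- For each edge, a switch of price 0 moves a mark from one $C$-slot of its block to the other.
- For a vertex with halves $H_1,\dots,H_g$, there are $g$ switches. The $i$-th moves a mark from the out-slot of $H_i$ to the in-slot of $H_{i+1}$, with indices modulo $g$. The first has price 1 and the others have price 0.
- In each remaining block, fixed marks occupy $A$ in the first half and $B,C$ in the second. Both halves are good, and some critical candidate has $W=\theta$. Let $p$ be such a candidate in a block that begins with 1.
- Outside the slots, each critical candidate receives three fixed marks if $a_2>a_1$, and three negative copies of a mark otherwise.

The last group treats all halves alike. It contributes a constant, plus $3|a_2-a_1|$ on critical candidates. Since a half has only three slots, its highest score is attained at a critical candidate.

Let $\nu(X)$ be the number of occupied slots of a block $X$, minus 3. Then $\nu$ sums to zero and vanishes outside the blocks below $0^K$. Put $E(X)=\sum_{Y\ne X}\nu(Y)s(Y,X)$, where $s(Y,X)$ is the score that a mark in $Y$ gives to the candidates of $X$. If $X$ is not below $0^K$, then $s(Y,X)$ is the same for all $Y$ below $0^K$, so $E(X)=0$. This applies to the block of $p$. Three marks in every other block give each candidate the same total. Hence every critical $c$ in a block $X$ satisfies
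$$\mathrm{score}(c)-\mathrm{score}(p)=E(X)+\nu(X)a_0+\sigma(W(c)-\theta).\tag{2}$$

**Claim.** *If $p$ wins, then $\nu=0$.*

Suppose $\nu\neq0$, and extend $\nu$ to higher nodes by summation. Let $\mathrm{hi}_j$ and $\mathrm{lo}_j$ be the largest and smallest value of $\alpha$ below $r^*_{\le j}$. For $K\le j<d-1$, this node has a dead child, whose value is $\mathrm{hi}_j$ or $\mathrm{lo}_j$. Call level $j$ *high* or *low* accordingly. This value equals $s(Y,X)$ whenever the common prefix of $X$ and $Y$ has length $j$.

Walk from $0^K$ down to a block, with counters $\lambda=\mu=0$. At a high level, leave behind the child with the larger $\nu$ and add its $\nu$ to $\lambda$. At a low level, leave behind the child with the smaller $\nu$ and add its $\nu$ to $\mu$. In a tie, enter a child below which $\nu$ is not identically zero, if there is one.

The current node always has $\nu=-\lambda-\mu$. So a high step gives a new $\lambda$ of at least $(\lambda-\mu)/2$, and a low step gives a new $\mu$ of at most $(\mu-\lambda)/2$. Thus $\lambda\ge0\ge\mu$ throughout, and the counters never return to $(0,0)$ once they have left it. They do leave it, since otherwise the tie rule would lead to a block with $\nu\neq0$, although $\nu=-\lambda-\mu$.

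When the walk reaches level $j$, the subtrees left behind contribute at least $\lambda\,\mathrm{hi}_j+\mu\,\mathrm{lo}_j$ to $E$ on every block below the current node. This follows by induction, since $\mathrm{hi}_j$ does not increase, $\mathrm{lo}_j$ does not decrease, and $\lambda\ge0\ge\mu$. The final block $X$ therefore has $3-\lambda-\mu$ occupied slots, and
$$E(X)+\nu(X)a_0\ \ge\ \lambda(\mathrm{hi}_{d-1}-a_0)+\mu(\mathrm{lo}_{d-1}-a_0)=\begin{cases}\lambda R&\text{if }\sigma=1,\\-\mu R&\text{if }\sigma=-1.\end{cases}$$
Exactly one $C$-slot of $X$ is occupied. In each of the following cases, (2) is positive at some critical candidate of $X$.

- $\sigma=1$, $\lambda=0$. At least four slots are occupied, but two good halves hold at most three marks.
- $\sigma=1$, $\lambda\ge1$. Some critical candidate has $W\ge\rho$, and $R+\rho>\theta$.
- $\sigma=-1$, $\mu=0$. At most two slots are occupied, but two good halves need three marks.
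- $\sigma=-1$, $\mu\le-1$. In the half whose $C$-slot is empty, some critical candidate has $W<R+\theta$.

This proves the claim.

By the claim and (2), $p$ wins exactly if every block has three occupied slots and all halves are good. For an edge block, this forces exactly one of $A,B$ to be occupied in each half. Given that, the $C$-mark can be placed so that both halves are good exactly if an in-slot is occupied. The first condition, over all blocks, says that each vertex has all or none of its switches flipped. The second says that the flipped vertices form a vertex cover. The price paid is their number. ∎

### 3.5 Results for few live nodes

**Lemma 8.** *Suppose $K\ge3$, $|\Lambda_K|<2^{K-1}$ and $|\Lambda_\ell|\ge2$. Instances of $(3,B2)$-SAT with $q\ge1$ clauses, where $4q\,|\Lambda_{\ell-1}|\le2^{\ell-1-K}$, reduce in time $2^{O(m)}$ to bribery under $\alpha$ with two parents per issue.*

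*Proof. A direction.* We first find $i\le K$ and distinct $w,w'\in\Lambda_\ell$ whose parent nodes $v,v'$ are such that $v\oplus e_i$ and $v'\oplus e_i$ are dead. If $|\Lambda_{\ell-1}|=1$, take $i=1$ and the two children of that node.

Otherwise, split $\{0,1\}^{\ell-1}$ into $K$-dimensional cubes by fixing the bits after position $K$. Each cube has fewer than $2^{K-1}$ live nodes. By the edge-isoperimetric inequality [12], at least $s(K-\log_2s)$ edges leave a set of $s$ vertices of the $K$-cube. This bound equals $K$ for $s=1$, and by concavity it is at least $2K-2$ for $2\le s\le2^{K-1}$. So more than $K$ edges join a live to a dead node, and two of them have the same direction $i$. Let $v,v'$ be their live ends, and let $w,w'$ be live children of these.

In both cases, $w$ and $w'$ differ at a position $j\ne i$. Put $G=\partial_i\alpha$ and $Z=\Lambda_{\ell-1}\cup(\Lambda_{\ell-1}\oplus e_i)$. On levels $\ell-1$ and $\ell$ we have $\hat G(u)=\hat\alpha(u\oplus e_i)-\hat\alpha(u)$. This vanishes unless $u_{\le\ell-1}\in Z$. It is nonzero at $v$, $w$, $w'$ and at their translates by $e_i$.

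*Addresses.* Among the words supported on positions $K+1,\dots,\ell-1$, choose $q$ *addresses* such that, for distinct addresses $a,a'$,
$$v\oplus a\oplus a'\notin Z\quad\text{and}\quad v'\oplus a\oplus a'\notin Z.\tag{3}$$
A greedy choice succeeds, since each address excludes at most $2|Z|\le4|\Lambda_{\ell-1}|$ words, itself included.

*Switches.* A *port* is an address $a$ with a label $s_0s_1\in\{0,1\}^2$. The candidates with $c_i=b$ form *side* $b$. A switch is specified by one port for each side. On a side with port $(a,s_0s_1)$, the issues $X_{K+1},\dots,X_{\ell-1}$ prefer the bits of $a$, and $X_{\ell+1}$ prefers $s_\gamma$, where $\gamma=(c\oplus a)_j$. All other issues unconditionally prefer 0. Only $X_i$ and $X_j$ occur as parents. The statement for $X_i$ is for sale at price 1. The effect on this side is
$$\Delta(c)=G(c\oplus a\oplus s_\gamma e_{\ell+1}).\tag{4}$$

The *census* of a list of switches records three numbers for each side and address: the number of ports, the number with $s_0=1$, and the number with $s_1=1$. By (4), the census determines the total effect.

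The converse holds too. On the side of the port, (4) gives $\hat\Delta(x)=\hat G(x\oplus a)$ at level $\ell-1$, and $\hat\Delta(x)=(-1)^{s_\gamma}\hat G(x\oplus a)$ at level $\ell$, with $\gamma=(x\oplus a)_j$. Evaluate the Haar coefficients of the total effect at $v\oplus a$, $w\oplus a$ and $w'\oplus a$, with bit $i$ set to $b$. By (3), and since $Z$ is closed under adding $e_i$, only ports with address $a$ on side $b$ contribute. We obtain nonzero multiples of their number, of $\sum(-1)^{s_0}$ and of $\sum(-1)^{s_1}$. Both sums appear because $w_j\ne w'_j$.

*The instance.* Let the formula have $t$ variables. Then $3q=4t$, so $q\ge t+1$. On side 0, assign an address to each variable and keep one spare address. On side 1, assign an address to each clause. Clause ports and spare ports always have label $00$.

Each occurrence of a literal gives a switch joining its variable to its clause. At the variable, the two positive occurrences have labels $00$ and $11$, and the two negative ones have $01$ and $10$. Each clause has two further switches that join it to the spare address.

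Let $\beta=3q$. Let $T$ be the total effect of any list of $3q$ switches with the following ports: labels $00$ and $11$ at each variable, $2t$ spare ports, and three ports at each clause.

Since $|\Lambda_K|<2^{K-1}$, there is a node $x$ of level $K$ with $x_i=1$ such that $x$ and $x\oplus e_i$ are both dead. Take $p$ below $x$. All switches have the same effect $\eta\ge0$ on $p$. So $F_S(p)=\eta(|S|-3q)\le0$ for affordable $S$, and Lemma 5 applies.

Now $F_S=0$ exactly if $S$ has the prescribed census. At a variable, this means that $S$ contains precisely its two positive or precisely its two negative occurrences. At a clause, $S$ contains three switches, so at least one of them is a literal occurrence. Thus $S$ yields a satisfying assignment.

Conversely, take the $2t$ true occurrences of a satisfying assignment, and fill each clause up to three with spare switches. This uses $3q-2t=2t$ spare switches, has the prescribed census and costs $\beta$. ∎

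### 3.6 Results for many live nodes

Fix a level $\ell$ such that $X_{\ell+1}$ is free. Let $\varphi$ be a conjunction of literals on the first $\ell$ issues. The *switch for $\varphi$* unconditionally prefers 0 on every free issue except $X_{\ell+1}$. That issue prefers 0 exactly if $\varphi$ holds, and the statement for this case is for sale at price 0. We take $\beta=0$.

The effect on an admissible candidate $c$ is $\varphi(c)\,\partial_{\ell+1}\alpha(c^\circ)$, where $c^\circ$ is $c$ with its gate bits set to zero. Reversing the table of $X_{\ell+1}$ negates the effect and gives the switch for $-\varphi$. So an integer combination $\psi$ of conjunctions defines a target $T$ with
$$F_S(c)=\Big(\sum_{\varphi\in S}\varphi(c)-\psi(c)\Big)\,\partial_{\ell+1}\alpha(c^\circ).\tag{5}$$
Thus $F_S=0$ exactly if the bracket vanishes whenever $c^\circ_{\le\ell}$ is live.

Both lemmas below start from an instance of 3-Dimensional Matching with elements $U=U_1\cup U_2\cup U_3$ and triples $\mathcal T$. The first lets CP-nets evaluate Boolean formulas, as Lukasiewicz and Malizia [17] do for other purposes.

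**Lemma 9.** *Suppose $2^L>|U|$, $M\ge L|U|+2|\mathcal T|$, and there are distinct words $y_u\in\{0,1\}^L$, $u\in U$, with $y_u0^M$ live. Then the instance reduces to bribery under $\alpha$ with two parents per issue, in time polynomial in $m$ and $2^{m-M}$.*

*Proof.* Put $\ell=L+M$ and let $X_{L+1},\dots,X_\ell$ be gates. Each gate prefers a Boolean function of at most two earlier issues. For each $u$, at most $L$ gates compute $g_u=[c_{\le L}=y_u]$. For each triple, two more compute the disjunction of its three values $g_u$. Unused gates prefer 0.

For each triple, take the switch for the literal saying that its disjunction gate is 1. Let $\psi=\sum_ug_u$. Let $p$ be an admissible candidate that begins with no $y_u$. The bracket in (5) vanishes on all such candidates. Below $y_u$, it equals the number of chosen triples containing $u$, minus one. Lemma 5 completes the proof. ∎

A set of words *shatters* a set of positions if its members show every 0-1 pattern on these positions.

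**Lemma 10.** *Let $C\ge1$ be a constant integer. Suppose $z^C\ge\max(|U|,|\mathcal T|)$ and $\Lambda_\ell$ shatters $2Cz+2$ positions. Then the instance reduces in time $2^{O(m)}$ to bribery under $\alpha$ with $2C+2$ parents per issue.*

*Proof.* There are no gates. Split the shattered positions into $2C$ groups of size $z$ and two further positions $a,b$. Name each triple by its own set $P$, with one position from each of the first $C$ groups. Likewise, name each element $u$ by a set $Q_u$ from the last $C$ groups. Write $x_I=\prod_{i\in I}c_i$.

For a triple $(u_1,u_2,u_3)$ with name $P$, take the switch for
$$x_P(1-c_a)(1-c_b)=x_P+x_{P\cup\{a,b\}}-x_{P\cup\{a\}}-x_{P\cup\{b\}}.$$
Connect the four sets on the right by *wires* to $Q_{u_1},Q_{u_1},Q_{u_2},Q_{u_3}$, in this order. A wire from $I$ to $Q$ adds the positions of $Q$ one by one and then deletes those of $I$ one by one.

For each step from $I'$ to $I''$, the difference $x_{I''}-x_{I'}$ is, up to sign, a conjunction of at most $2C+2$ literals. Multiply it by the sign of $x_I$ in the display and take the corresponding switch. Let
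$$\psi=2\sum_{u\in U_1}x_{Q_u}-\sum_{u\in U_2\cup U_3}x_{Q_u}.$$
All monomials used vanish at $p=0^m$, so Lemma 5 applies.

Given a three-dimensional matching, flip the switches of its triples and of their wires. The sum telescopes to $\psi$, so $F_S=0$.

Conversely, let $F_S=0$. By shattering, the bracket in (5) is the zero multilinear polynomial. Every set on a wire determines the element at which the wire ends: either it contains a complete name $Q_u$, or deleting the last $C$ groups from it leaves the start of the wire. So there is a linear map to $\mathbb Q^U$ that sends $x_{Q_u}$, and every monomial on a wire ending in $Q_u$, to the unit vector of $u$. This map annihilates all wire steps. Applied to the bracket, it shows that each element lies in exactly one chosen triple. ∎

### 3.7 Completing the classification

*Proof of Theorem 2.* The upper bounds follow from Theorem 3(1) and Section 2.3.

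Let $\mathcal L$ be the language of drops. Consider the two languages
$$\{\mathtt a^j\mathtt b^{m-j}:\alpha_m\text{ has depth}>j\},\qquad\{\mathtt a^j\mathtt b^{m-j}:\alpha_m\text{ is branching and has height}>j\}.$$
Both are regular, because a nondeterministic automaton can guess the drops of Lemma 1 letter by letter. For branching, it guesses two drops that both have a 1 after their first differing position. If $j$ is unbounded in one of these languages, we can pump the letters $\mathtt a$. This gives an infinite arithmetic progression of values $m$ on which the depth is $m-O(1)$, or on which $\alpha_m$ is branching of height $m-O(1)$, respectively.

For (2), choose $m=O(\log t)$ large enough in the progression and apply Lemma 6.

For (3), let a deterministic automaton for $\mathcal L$ have $s$ states. Call a word *extendable* if it is a prefix of a word in $\mathcal L$. There are two cases.

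*Some word $z$ has only extendable continuations.* Given an instance of 3-Dimensional Matching, take the least $L'$ with $2^{L'}>(s+1)|U|$. Put $L=|z|+L'$ and $M=L|U|+2|\mathcal T|$. For each $y\in\{0,1\}^{L'}$, the word $zy0^M1$ extends to a drop by at most $s$ letters. By the pigeonhole principle and Lemma 1, there is an $m\le L+M+1+s$ for which at least $|U|$ of the nodes $zy0^M$ are live. Since $2^{m-M}=O(|U|)$, Lemma 9 gives a polynomial-time reduction.

*There is no such word.* Then every word has a continuation by $s$ letters that is not extendable. Live nodes are extendable, so for all $m$ and $\ell$,
$$|\Lambda_\ell|\le2^\ell(1-2^{-s})^{\lfloor\ell/s\rfloor}.$$
In particular, $|\Lambda_{K_0}|<2^{K_0-1}$ for some constant $K_0\ge3$. Take $m$ from the progression. If some level $\ell\ge m/2$ has two live nodes, Lemma 8 with $K=K_0$ accepts $2^{\Omega(m)}$ clauses. Otherwise, Lemma 7 with $K=\lceil m/2\rceil$ accepts $2^{\Omega(m)}$ edges.

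Given a 3SAT formula, we translate it into instances of both source problems. We then choose a sufficiently large $m$ of logarithmic size, inspect $\alpha_m$, and apply the appropriate lemma. This takes polynomial time. ∎

*Proof of Theorem 3(2) and (3).* Write $d=d_m$ and let $m$ be large. Call $\alpha_m$ *sparse* if $|\Lambda_\ell|\le2^{d/5}$ for all $\ell$.

Suppose $\alpha_m$ is sparse. If no level $\ell\ge d/2$ has two live nodes, Lemma 7 with $K=\lceil d/2\rceil$ accepts $2^{d/2-2}$ edges. Otherwise, Lemma 8 with $K=\lfloor d/5\rfloor+2$ accepts $2^{d/10-5}$ clauses. So 3SAT formulas of size $2^{\Omega(d)}$ reduce to bribery under $\alpha_m$ in time $2^{O(m)}$.

In (2), all large vectors are sparse, since a level has at most as many live nodes as there are drops. Choosing $m$ logarithmic in the size of the formula gives a polynomial-time reduction.

For (3), take a 3SAT formula with $t$ variables, $t$ large, and no repeated clauses. Its translations into our three source problems have size at most $t^\kappa$ for an absolute constant $\kappa$. Put $m=\lceil\sqrt t\,\rceil$, so that $d\ge t^{\varepsilon/2}$. If $\alpha_m$ is sparse, the reduction above applies.

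Otherwise, some level has more than $2^{d/5}$ live nodes. By the Sauer–Shelah lemma [21], a subset of $\{0,1\}^\ell$ that shatters no $k+1$ positions has at most $(\ell+1)^k$ members. So this level shatters at least $d/(5\log_2(m+1))\ge t^{\varepsilon/3}$ positions, and exhaustive search finds them in time $2^{O(m)}$. Lemma 10 applies with $C=\lceil4\kappa/\varepsilon\rceil$ and $z=\lceil t^{\varepsilon/4}\rceil$.

In both cases we obtain an equivalent bribery instance with unary prices in time $2^{O(\sqrt t)}$. A polynomial-time algorithm for bribery would therefore contradict ETH. ∎

## 4 Results and discussion

Table 1 applies Theorem 2 and Lemma 1 to some finite-state rules.

Bribery lies in NP whenever $\alpha_m$ takes polynomially many values in $m$. Indeed, the nodes that some voter maps to live nodes then form a tree of polynomial size, and the total score is constant on each subtree hanging off it. This justifies the completeness entries.

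**Table 1.** Bribery with $C_{\rm any}$ and $IV{+}DV$, for unweighted $\mathcal O$-legal profiles. The numbers $j$ and $k$ are fixed.

| Rule | Depth | Complexity |
|---|---|---|
| plurality, veto, $2^j$-approval | 0 | P [5] |
| $(2^{m-1}+1)$-approval | 1 | P |
| top quarter, extra point for the favorite | 2 | P |
| top three quarters, extra point for the favorite | 2 | equivalent to Min-Cost Exact Matching |
| $k$-approval and $k$-veto, $k$ not a power of two | $m-O(1)$ | NP-complete |
| $\lceil2^m/3\rceil$-approval | $m-O(1)$ | NP-complete |
| $(2,1,0,\dots,0)$ and $(2,1,\dots,1,0)$ | $m-O(1)$ | NP-complete |
| Borda and every strictly decreasing rule | $m$ | NP-hard |

For finite-state rules, the trichotomy shows how far the method of [5, 18] reaches. With bounded depth, a vote is a coarse type together with one marked candidate, and a few cheap marks per voter suffice. If the mark determines the coarse scores, a flow solves the problem. Otherwise the types must be counted as well, and for unbounded height this is as hard as minimum-cost exact matching. With unbounded depth, no polynomial-time method exists unless P = NP.

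A recent preprint of Du [7] announces a deterministic polynomial-time algorithm for bipartite Exact Matching. We have not used it. With that result and unary prices, Theorem 2 becomes a dichotomy: bribery under a finite-state rule is in P for bounded depth and NP-hard otherwise.

Several questions remain. Outside the finite-state class, Theorem 3 does not cover rules whose depth is unbounded but falls below every power $m^\varepsilon$ infinitely often. Our lower bounds use individual prices, so the boundary may lie elsewhere for $C_{\rm equal}$, $C_{\rm flip}$, $C_{\rm level}$ and $C_{\rm dist}$. Finally, the lower bounds carry over to voters with different orders of the issues, but our algorithms use the common order.

## References

[1] D. Baumeister and J. Rothe. Taking the final step to a full dichotomy of the possible winner problem in pure scoring rules. *Inf. Process. Lett.* 112(5):186–190, 2012.

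[2] P. Berman, M. Karpinski and A. D. Scott. Approximation hardness of short symmetric instances of MAX-3SAT. ECCC TR03-049, 2003.

[3] N. Betzler and B. Dorn. Towards a dichotomy for the Possible Winner problem in elections based on scoring rules. *J. Comput. Syst. Sci.* 76(8):812–836, 2010.

[4] C. Boutilier, R. I. Brafman, C. Domshlak, H. H. Hoos and D. Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *J. Artif. Intell. Res.* 21:135–191, 2004.

[5] B. Dorn and D. Krüger. On the hardness of bribery variants in voting with CP-nets. *Ann. Math. Artif. Intell.* 77(3):251–279, 2016. arXiv:1410.5186.

[6] B. Dorn, D. Krüger and P. Scharpfenecker. Often harder than in the constructive case: Destructive bribery in CP-nets. arXiv:1509.08628, 2015.

[7] Y. Du. Bipartite Exact Matching in P. arXiv:2604.01571, 2026.

[8] P. Faliszewski. Nonuniform bribery. In *Proc. AAMAS*, 1569–1572, 2008.

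[9] P. Faliszewski, E. Hemaspaandra and L. A. Hemaspaandra. How hard is bribery in elections? *J. Artif. Intell. Res.* 35:485–532, 2009.

[10] Z. Fitzsimmons and E. Hemaspaandra. Insight into voting problem complexity using randomized classes. In *Proc. IJCAI*, 2022.

[11] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[12] L. H. Harper. Optimal assignments of numbers to vertices. *J. SIAM* 12(1):131–135, 1964.

[13] E. Hemaspaandra and H. Schnoor. Complexity dichotomies for unweighted scoring rules. arXiv:1604.05264, 2016.

[14] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62(2):367–375, 2001.

[15] J. Lang, J. Mengin and L. Xia. Aggregating conditionally lexicographic preferences on multi-issue domains. In *Proc. CP*, 2012.

[16] E. L. Lawler. A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. *Management Sci.* 18(7):401–405, 1972.

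[17] T. Lukasiewicz and E. Malizia. Complexity results for preference aggregation over (m)CP-nets: Pareto and majority voting. arXiv:1806.10018, 2018.

[18] N. Mattei, M. S. Pini, F. Rossi and K. B. Venable. Bribery in voting with CP-nets. *Ann. Math. Artif. Intell.* 68(1–3):135–160, 2013.

[19] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7(1):105–113, 1987.

[20] C. H. Papadimitriou and M. Yannakakis. The complexity of restricted spanning tree problems. *J. ACM* 29(2):285–309, 1982.

[21] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13(1):145–147, 1972.
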